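# PAC-Learning in the Presence of Adaptive and Dependent One-sided Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the sample size for PAC-learning under one-sided classification noise whose errors need not be independent. Our strategy adds further noise, runs "Minimum One-sided Disagreement" on three parts of the sample, and takes the majority vote. In the semi-random model, where an adversary who sees the whole sample selects the errors among randomly marked examples, this strategy is optimal for every nontrivial concept class and every noise rate. It also tolerates arbitrarily dependent noise, provided that any $k$ given labels are all wrong with probability at most $\eta^k$. In this model it is optimal in the worst case over classes of VC-dimension $d\ge3$, and dependence can cost an unbounded factor as $\eta\to1$. For unions of intervals, axis-parallel rectangles and 2-level decision trees, the strategy is efficient, and it is optimal in both models.

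## 1 Introduction

One-sided classification noise is the variant of the model of (Angluin and Laird 1988) in which only negative examples can be mislabeled. It arises in multiple-instance learning (Blum and Kalai 1998) and whenever unclear cases receive a default label. For a class of VC-dimension $d$ and noise rate $\eta$, (Simon 2012) proved that the strategy "Minimum One-sided Disagreement" learns from

$$O\left(\frac{1}{\varepsilon(1-\eta)}\left(d\ln\frac{1}{\varepsilon(1-\eta)}+\ln\frac1\delta\right)\right)\tag{1}$$

examples. He noted that this remains true in the semi-random model, and he gave the lower bound $\Omega\big(\frac{d-1}{\varepsilon(1-\eta)}\big)$.

More is known when the labeled examples are independent. With the two labels exchanged, the problem becomes learning from positive and unlabeled data, where bounds that are tight up to logarithmic factors are found in (Liu et al. 2002; Coudray et al. 2023; Mansouri and Ben-David 2025). For two-sided bounded noise, a logarithmic factor is necessary for rich classes (Massart and Nédélec 2006), and its size is governed by a local entropy (Zhivotovskiy and Hanneke 2018). Without noise, voting removes the logarithm (Hanneke 2016), and three voters suffice (Aden-Ali et al. 2024; Rawal and Zhivotovskiy 2026).

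Voting, however, relies on independence. An adversary who inspects the sample and inserts a few correctly labeled examples can correlate the voters and restore the logarithm (Larsen, Pabbaraju, and Shetty 2026). In Section 5 we show that the semi-random adversary can do the same. Our remedy is to corrupt the sample once more, with independent noise, before the vote. We call the resulting strategy "Noisy Majority".

Let $\Lambda(\varepsilon)$ be the logarithm of the largest number of sets with at most $d$ elements that the class can cut out of $\lceil d/\varepsilon\rceil$ points. It lies between $d\ln2$ and $d\ln(2e/\varepsilon)$. Put

$$m_{\rm semi}=\frac{d+\ln(1/\delta)}{\varepsilon(1-\eta)}+\frac{\Lambda(\varepsilon)}{\varepsilon\ln(1/\eta)}\ ,\qquad m_{\rm dep}=m_{\rm semi}+\frac{d\ln\frac1{1-\eta}}{\varepsilon\ln(1/\eta)}\ .\tag{2}$$

We obtain the following results:

- In the semi-random model, "Noisy Majority" learns from $O(m_{\rm semi})$ examples. For *every* class with at least three concepts, every learner needs $\Omega(m_{\rm semi})$ examples, even without an adversary. The adversary therefore never costs more than an absolute constant factor.

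- Under arbitrarily dependent noise, the same strategy learns from $O(m_{\rm dep})$ examples. In the worst case over classes of VC-dimension at most $d$, where $d\ge3$, the optimal sample size in this model is
$$\Theta\left(\frac{d+\ln(1/\delta)}{\varepsilon(1-\eta)}+\frac{d}{\varepsilon\ln(1/\eta)}\ln\frac{1}{\varepsilon(1-\eta)}\right).\tag{3}$$
Thus the factor $1-\eta$ inside the logarithm of (1) is unnecessary for semi-random noise, but necessary for dependent noise.

- "Noisy Majority" needs only a constant number of calls of "Minimum One-sided Disagreement". It inherits the time bounds of (Simon 2012) for simple classes.

Both quantities in (2) are at most of order (1), and they can be smaller by an unbounded factor. For example, if $\eta\le\varepsilon^{0.01}$, then (3) is the noise-free sample size $\Theta((d+\ln(1/\delta))/\varepsilon)$.

## 2 Definitions, Notations and Tools

Throughout, $0<\eta<1$ and $0<\varepsilon,\delta\le1/16$, and $\mathcal C\subseteq2^X$ has VC-dimension $1\le d<\infty$. All hidden constants are absolute, and we make the usual measurability assumptions. We write $\lambda=\ln(1/\eta)$. Note that $\lambda\ge1-\eta$, and that $\lambda\le2(1-\eta)$ if $\eta\ge1/2$.

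A *$p$-random* subset contains each element independently with probability $p$. Given instances $(x_i)_{i\in I}$, the *trace* of a concept $g$ on $I$ is $\{i\in I:x_i\in g\}$.

### Prerequisites from Probability Theory

**Theorem 2.1 (Blumer et al. 1989)** *Let $\mathcal R\subseteq2^X$ have VC-dimension at most $d$, and let $m\ge\max\{\frac{32}\varepsilon\ln\frac8\delta,\frac{64d}\varepsilon\ln\frac{64}\varepsilon\}$. With probability at least $1-\delta$, every $R\in\mathcal R$ with $P(R)>\varepsilon$ contains more than $mP(R)/2$ components of a sample drawn from $P^m$.*

**Theorem 2.2 (Rawal and Zhivotovskiy 2026, Proposition 2.2)** *Let $\mathcal R\subseteq2^X$ have VC-dimension at most $d$. Let $E$ assign to each $S\in X^n$ a set $E(S)\in\mathcal R$ containing no component of $S$. For independent $S,S'\sim P^n$ and every integer $q\ge1$,*
$$\mathbb E\big[P(E(S)\cap E(S'))^q\big]\le\big(62400(d+q)/n\big)^q .$$

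We need a version that allows coin flips and a few hits. Let $K_0=7\cdot10^5$.

**Corollary 2.3** *Let $q\geq1$ be an integer, and let $\mathcal R$ have VC-dimension at most $q$. Let $S$ consist of $n$ independent pairs $(x_i,\xi_i)$ drawn from the product of $P$ and the uniform distribution on $[0,1]$. Suppose that $E(S)\in\mathcal R\cup\{\emptyset\}$ always contains $x_i$ for at most $q$ indices $i$. Then, for an independent copy $S'$,*
$$\mathbb E\big[P(E(S)\cap E(S'))^q\big]\le(K_0q/n)^q .$$

**Proof:** Consider the family consisting of $\emptyset$ and all sets $(R\times[0,1])\setminus T$ with $R\in\mathcal R$ and $|T|\le q$. By Sauer's lemma, it has at most $(10e)^{2q}+1<2^{10q}$ traces on $10q$ points. Its VC-dimension is therefore below $10q$. Removing the sample points from $E(S)\times[0,1]$ gives a member of this family and changes no measure. Now apply Theorem 2.2. •

### Prerequisites from Combinatorics

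Define
$$\varphi(s)=\max_{Z\subseteq X,\,|Z|\le s}\big|\{g\cap Z:\ g\in\mathcal C,\ |g\cap Z|\le d\}\big|\ ,\qquad\Lambda=\Lambda(\varepsilon)=\ln\varphi(\lceil d/\varepsilon\rceil).$$
This is a form of the shallow-cell complexity used in the study of $\varepsilon$-nets (Chan et al. 2012; Kupavskii and Zhivotovskiy 2020). A shattered set gives $\Lambda\ge d\ln2$, and Sauer's lemma gives $\Lambda\le d\ln(2e/\varepsilon)$. The next lemma shows that $\Lambda$ controls traces of all sizes.

**Lemma 2.4** *Let $\mathcal A$ be the family of traces of $\mathcal C$ on $s$ instances. For $0<p<1$,*
$$\sum_{A\in\mathcal A}(1-p)^{|A|}\le e^\Lambda\left(p^{-d}+\varepsilon^d\binom sd\right).$$

**Proof:** Let $s_0=\lceil d/\varepsilon\rceil$. For $y>s_0$, a uniformly random $s_0$-subset of a $y$-set contains a given set of size at most $d$ with probability at least $\binom{s_0}d/\binom yd$. Distinct traces that lie inside the subset remain distinct on it. Since $\binom{s_0}d\ge\varepsilon^{-d}$, we get $\varphi(y)\le e^\Lambda(1+\varepsilon^d\binom yd)$, which also holds for $y\le s_0$.

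Next we use down-shifting (Alon 1983; Frankl 1983). A shift deletes a fixed index from every set for which the result is not already in the family. It is injective and does not increase the VC-dimension. Repeated shifts end in a family closed under subsets, whose members are shattered. Hence there is an injection $T$ on $\mathcal A$ with $T(A)\subseteq A$ and $|T(A)|\le d$.

Let $Y$ be a $p$-random set of indices. The event $A\cap Y=T(A)$ has probability at least $p^d(1-p)^{|A|}$. The sets $A$ for which it occurs give distinct traces of size at most $d$ on $Y$. Therefore
$$p^d\sum_{A\in\mathcal A}(1-p)^{|A|}\le\mathbb E\,\varphi(|Y|)\le e^\Lambda\left(1+\varepsilon^dp^d\binom sd\right).\quad\bullet$$

We will combine the lemma with $\binom sd\le s^d/d!$ and with
$$y^d/d!\le\theta^{-d}e^{\theta y}\qquad(y\ge0,\ \theta>0).\tag{4}$$

### Prerequisites from Learning Theory

Let $f\in\mathcal C$ be the target, let $(x_1,\dots,x_m)\sim P^m$, and let $V=\{i:f(x_i)=0\}$. The noise selects a set $F\subseteq V$. The learner receives the pairs $(x_i,b_i)$, where $b_i=1$ iff $f(x_i)=1$ or $i\in F$. We consider three models, each containing the previous one:

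- *Random noise:* $F$ is an $\eta$-random subset of $V$.
- *Semi-random noise:* an $\eta$-random set $M\subseteq V$ is marked. An adversary who knows $f$, $P$, all instances and $M$ chooses $F\subseteq M$.
- *Dependent noise:* $F$ has any distribution such that
$$\Pr[I\subseteq F\mid x_1,\dots,x_m]\le\eta^{|I|}\quad\text{for all }I\subseteq[m].\tag{5}$$

Distributions with property (5) are called *spread* (Talagrand 2010). They include an annotator whose errors depend arbitrarily on his earlier errors, as long as each has conditional probability at most $\eta$.

A learner *PAC-learns $\mathcal C$ from $m$ examples* in a model if, for every $f$, $P$ and noise process of the model, its output $h$ satisfies $P(h\triangle f)\le\varepsilon$ with probability at least $1-\delta$. It knows $\eta$ and may use private coins. It is *proper* if $h\in\mathcal C$. Our lower bounds hold for improper learners too.

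A trace is *admissible* if it is contained in $\{i:b_i=1\}$. "Minimum One-sided Disagreement" returns a concept whose trace is a largest admissible one. We call an implementation *canonical* if it breaks ties as follows. For each sequence of instances, it fixes a linear order of the traces, with larger traces first, and one concept for each trace. It returns the concept of the first admissible trace.

"Noisy Majority" works on $m=3n$ examples (up to two further examples are ignored):

1. Choose a $\rho$-random set $N\subseteq[m]$, where $\rho=\eta/(1+\eta)$. Set $b_i=1$ for all $i\in N$.
2. Split the sample into three blocks of size $n$. Apply the same canonical implementation to each block, obtaining $h_1,h_2,h_3$.
3. Return the majority vote of $h_1,h_2,h_3$.

## 3 Matching Bounds on the Sample Size

We start with the upper bounds.

**Theorem 3.1** *"Noisy Majority" PAC-learns $\mathcal C$ from $O(m_{\rm semi})$ examples in the presence of semi-random noise, and from $O(m_{\rm dep})$ examples in the presence of dependent noise.*

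**Proof:** Let $m=3n$ be at least a sufficiently large constant times the respective quantity in (2). Put $c=1/(96K_0)$ and $\kappa=\lceil c\varepsilon n\rceil$. Then
$$d+\ln(6/\delta)\le\kappa\le2c\varepsilon n .$$
Let $V_j$ be the part of $V$ in block $j$. Call a hypothesis for block $j$ *modest* if its trace on $V_j$ has at most $\kappa$ elements. Call a triple *bad* if its three members are modest and its majority vote has error greater than $\varepsilon$.

For $D\subseteq[m]$, let $H(D)$ be the triple computed in Step 2 when the label 1 is given exactly to the positive examples and to the indices in $D$. The learner computes $H(F\cup N)$. The proof rests on four claims.

**Claim 1:** Fix the instances and a block $j$. With probability at least $1-\delta/6$, every trace on $V_j$ that is contained in $F\cup N$ has at most $\kappa$ elements.

**Claim 2:** A modest member of $H(D)$ differs from $f$ on at most $2\kappa$ instances of its block.

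**Claim 3:** For fixed instances, $\Pr[H(F\cup N)\text{ is bad}]\le8^\kappa\Pr[H(N)\text{ is bad}]$.

**Claim 4:** For random instances, $\Pr[H(N)\text{ is bad}]\le3\cdot64^{-\kappa}$.

We first deduce the theorem. The trace of $h_j$ on $V_j$ is contained in $F\cup N$. By Claim 1, all three hypotheses are modest except with probability $\delta/2$. Averaging Claim 3 over the instances and applying Claim 4, we see that the learner fails with probability at most $\delta/2+3\cdot8^{-\kappa}\le\delta$.

*Verification of Claim 1 for dependent noise.* By (5) and the independence of $N$, every $A\subseteq V_j$ satisfies
$$\Pr[A\subseteq F\cup N]\le\mathbb E\,\eta^{|A\setminus N|}=\left(\frac{2\eta}{1+\eta}\right)^{|A|}\le\eta^{|A|/2}.\tag{6}$$
Apply Lemma 2.4 with $p=1-\eta^{1/4}\ge(1-\eta)/4$. Summing over the traces on $V_j$, we bound the failure probability by
$$\sum_{|A|>\kappa}\eta^{|A|/2}\le e^{-\lambda\kappa/4}\sum_A\eta^{|A|/4}\le e^{\Lambda-\lambda\kappa/4}\left(\Big(\frac4{1-\eta}\Big)^d+\frac{(\varepsilon n)^d}{d!}\right).$$
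Use (4) with $\theta=c(1-\eta)/8$, for which $\theta\varepsilon n\le\lambda\kappa/8$. The bound becomes at most
$$2\exp\left(\Lambda+d\ln\frac8{c(1-\eta)}-\frac{\lambda\kappa}8\right).$$
This is at most $\delta/6$ by the choice of $m$, because $\varepsilon\lambda m_{\rm dep}\ge\Lambda+d+d\ln\frac1{1-\eta}+\ln\frac1\delta$.

*Verification of Claim 1 for semi-random noise.* If $\eta\le1/2$, then $m_{\rm dep}\le2m_{\rm semi}$ and the previous case applies. Let $\eta>1/2$. The set $U=V_j\setminus(M\cup N)$ is $u$-random, where $u=\frac{1-\eta}{1+\eta}<\frac13$. Since $u\ge(1-\eta)/2\ge\lambda/4$, the number $u\kappa$ is at least a large constant times $\Lambda+d+\ln(1/\delta)$. In particular, $u\kappa\ge8$.

A trace contained in $F\cup N$ misses $U$, whatever the adversary does. It thus suffices to bound the probability $\pi$ that some trace with more than $\kappa$ elements misses $U$. We use double sampling. Generate $U$ by choosing a $2u$-random set $W\subseteq V_j$ and keeping each of its elements with probability $1/2$.

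Given $U$, the indices in $V_j\setminus U$ belong to $W$ independently with probability $u/(1-u)\ge u$. If a trace $A$ with $|A|>\kappa$ misses $U$, Chernoff's bound gives $|A\cap W|\ge u\kappa/2$ with conditional probability at least $1-e^{-u\kappa/8}\ge1/2$. Given $W$, a trace $B$ on $W$ misses $U$ with probability $2^{-|B|}$. Summing over the traces on $W$, we obtain
$$\pi\le2\,\mathbb E\sum_{|B|\ge u\kappa/2}2^{-|B|}\le2e^{-u\kappa/5}\,\mathbb E\sum_B\Big(\frac34\Big)^{|B|}\le2e^{\Lambda-u\kappa/5}\left(4^d+\frac{(2u\varepsilon n)^d}{d!}\right).$$
The last step uses Lemma 2.4 with $p=1/4$, together with $\mathbb E\binom{|W|}d\le(2un)^d/d!$. Now (4) with $\theta=c/20$ yields
$$\pi\le4\exp\big(\Lambda+d\ln(20/c)-u\kappa/10\big)\le\delta/6 .$$

*Verification of Claim 2.* As in (Simon 2012), the trace of $f$ is admissible, so the selected trace is at least as large. On its block, the hypothesis therefore has no more false negatives than false positives. Being modest, it has at most $\kappa$ false positives.

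*Verification of Claim 3.* We use a counting argument of the kind found in (Alweiss et al. 2021; Park and Pham 2024). Let $A(D)$ be the union, over $j$, of the trace on $V_j$ of the $j$-th member of $H(D)$. Then $A(D)\subseteq D$, and
$$A(D)\subseteq D'\subseteq D\quad\Longrightarrow\quad H(D')=H(D).\tag{7}$$
Indeed, when $D$ is replaced by $D'$, the selected traces stay admissible and no new trace becomes admissible. A canonical implementation then makes the same choices.

Suppose that $H(F\cup N)$ is bad. Put $B=A(F\cup N)\setminus N$ and $D'=N\cup B$. Then $B\subseteq F$ and $N=D'\setminus B$. By (7), $H(D')=H(F\cup N)$. Hence $H(D')$ is bad and $B\subseteq A(D')$. Since $N$ and $F$ are independent,
$$\Pr[H(F\cup N)\text{ is bad}]\le\sum_{D':\,H(D')\text{ bad}}\ \sum_{B\subseteq A(D')}\Pr[N=D'\setminus B]\,\Pr[B\subseteq F].$$
We chose $\rho$ so that $(1-\rho)/\rho=1/\eta$. Thus $\Pr[N=D'\setminus B]=\eta^{-|B|}\Pr[N=D']$. By (5), each summand is at most $\Pr[N=D']$. If $H(D')$ is bad, then $|A(D')|\le3\kappa$, so the inner sum has at most $8^\kappa$ terms. The claim follows.

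*Verification of Claim 4.* Write $N=\{i:\xi_i<\rho\}$ with independent uniform $\xi_i\in[0,1]$, and let $H(N)=(g_1,g_2,g_3)$. Put $E_j=g_j\triangle f$ if $g_j$ is modest, and $E_j=\emptyset$ otherwise. The sets $E_j$ result from applying the same function to three independent blocks of pairs $(x_i,\xi_i)$.

The family $\{g\triangle f:g\in\mathcal C\}$ has VC-dimension $d\le2\kappa$. By Claim 2, Corollary 2.3 applies with $q=2\kappa$. For $j\ne l$, Markov's inequality gives
$$\Pr\Big[P(E_j\cap E_l)>\frac\varepsilon3\Big]\le\left(\frac{6K_0\kappa}{\varepsilon n}\right)^{2\kappa}\le8^{-2\kappa}.$$
The vote errs only where two voters err. So if $H(N)$ is bad, one of these three events occurs. •

Claim 1 also shows that the bound (1) needs no independence of the noise.

**Corollary 3.2** *With arbitrary tie-breaking, "Minimum One-sided Disagreement" properly PAC-learns $\mathcal C$ from (1) examples in the presence of dependent noise. For semi-random noise, $O\big(\frac{d\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon(1-\eta)}\big)$ examples suffice.*

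**Proof:** The stated sample sizes dominate $m_{\rm dep}$ and $m_{\rm semi}$, respectively. Apply the proofs of Claims 1 and 2 to a single block of size $n=m$, noting that a trace contained in $F$ is also contained in $F\cup N$. With probability at least $1-\delta/6$, the output differs from $f$ on at most $2\kappa\le\varepsilon m/2$ instances. Now apply Theorem 2.1, with $\delta/2$, to $\{g\triangle f:g\in\mathcal C\}$. •

The first bound of Theorem 3.1 cannot be improved for any nontrivial class, even if the adversary is removed.

**Theorem 3.3** *If $|\mathcal C|\ge3$, then PAC-learning $\mathcal C$ in the presence of random noise requires $\Omega(m_{\rm semi})$ examples.*

**Proof:** Suppose that some learner succeeds with $m$ examples.

**Claim 5:** $m=\Omega\big(\frac{d+\ln(1/\delta)}{\varepsilon(1-\eta)}\big)$.

**Claim 6:** If $\Lambda\ge512d$, there are a finitely supported distribution $P$, a point $z_0$, and a set $\mathcal G$ of at least $e^{\Lambda/2}$ concepts with the following properties. They all agree on $z_0$, each satisfies $P(g\setminus\{z_0\})\le8\varepsilon$, and any two satisfy $P(g\triangle g')>2\varepsilon$.

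If $\Lambda<512d$, then Claim 5 and $\lambda\ge1-\eta$ prove the theorem. Otherwise, draw the target uniformly from $\mathcal G$. Let $Q_g$ be the distribution of one noisy example for the target $g$. Let $Q$ be the corresponding distribution for the function that agrees with $\mathcal G$ on $z_0$ and vanishes elsewhere. Then
$$\mathrm{KL}(Q_g\|Q)=\lambda P(g\setminus\{z_0\})\le8\varepsilon\lambda .$$
So the mutual information between target and sample is at most $8\varepsilon\lambda m$. A hypothesis with error at most $\varepsilon$ identifies the target. Fano's inequality gives $(1-\delta)\Lambda/2\le8\varepsilon\lambda m+\ln2$, whence $m\ge\Lambda/(32\varepsilon\lambda)$. Together with Claim 5, this proves the theorem.

*Verification of Claim 5.* We adapt the arguments of (Ehrenfeucht et al. 1989; Simon 2012). Let $P$ have finite support, on which $g$ and $g'$ agree except that $g(z)=1$ and $g'(z)=0$. Every sample without the example $(z,0)$ is at least as likely under $g$ as under $g'$. Hence the probabilities of misclassifying $z$ under these two targets add up to at least
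$$\big(1-P(z)(1-\eta)\big)^m.\tag{8}$$
Among three concepts, there are two that differ at one point and agree at another. Give these points the masses $2\varepsilon$ and $1-2\varepsilon$. Then (8) implies $2\delta\ge e^{-4\varepsilon(1-\eta)m}$. This gives the term with $\ln(1/\delta)$ and settles the case $d=1$.

For $d\ge2$, take a shattered set $\{z_0,\dots,z_{d-1}\}$. Give $z_0$ mass $1-16\varepsilon$ and a fixed label. Give each other point mass $16\varepsilon/(d-1)$ and an independent uniformly random label. If $m\le\frac{d-1}{32\varepsilon(1-\eta)}$, then (8) is at least $1/2$ for each of these points, so the expected error on them is at least $4\varepsilon$. For a successful learner it is at most $\varepsilon+16\varepsilon\delta\le2\varepsilon$, a contradiction.

*Verification of Claim 6.* Choose $Z$ with $|Z|\le2d/\varepsilon$ and a family $\mathcal A$ of $e^\Lambda$ sets of the form $g\cap Z$, each of size at most $d$. We construct weights on $Z$ that separate many of these sets.

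Order $Z$ linearly. For $A\in\mathcal A$ and $z\in Z$, consider the members of $\mathcal A$ that agree with $A$ on all points before $z$. Let $p_A(z)$ be the fraction of them that contain $z$. By the chain rule,
$$\Lambda=\sum_{z\in A}\ln\frac1{p_A(z)}+\sum_{z\in Z\setminus A}\ln\frac1{1-p_A(z)} .$$
Since $(1-p)\ln\frac1{1-p}\le p$, the average of the second sum over $A$ is at most the average of $|A|$, and so at most $d$. Call $A$ *regular* if this sum is at most $2d$. At least half of the sets are regular.

For $w:Z\to\{0,1,2,\dots\}$, write $w(I)=\sum_{z\in I}w(z)$. Say that $A$ *fits* $w$ if $A$ is regular and $w(z)=\lfloor\ln(1/p_A(z))\rfloor$ for all $z\in A$. In this case,
$$\Lambda-3d\le w(A)\le\Lambda.\tag{9}$$

Choose the weights independently with $\Pr[w(z)=j]=(1-e^{-1/8})e^{-j/8}$. Each has mean at most $8$. A regular set $A$ fits with probability at least $9^{-d}e^{-\Lambda/8}$. Independently, $w(Z\setminus A)\le32d/\varepsilon$ with probability at least $1/2$. If both events occur, then $w(Z)\le\Lambda+32d/\varepsilon\le\Lambda/(8\varepsilon)$. By averaging, we can fix $w$ such that $w(Z)\le\Lambda/(8\varepsilon)$ and at least $\frac149^{-d}e^{7\Lambda/8}$ sets fit.

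For any $I\subseteq Z$, at most $e^{\Lambda-w(I)}$ fitting sets contain $I$. To see this, generate a member of $\mathcal A$ point by point with the conditional probabilities above, but force the inclusion of every point of $I$, and abort if this is impossible. A fitting set $A\supseteq I$ is produced with probability
$$e^{-\Lambda}\prod_{z\in I}p_A(z)^{-1}\ge e^{-\Lambda+w(I)},$$
and these probabilities sum to at most $1$.

If $A$ and $A'$ fit and $w(A\triangle A')\le\Lambda/4$, then (9) gives $w(A\cap A')\ge3\Lambda/4-3d$. For fixed $A$, there are at most $2^d$ possible intersections, and hence at most $2^de^{\Lambda/4+3d}$ such sets $A'$. Greedy selection therefore yields at least
$$\tfrac14(18e^3)^{-d}e^{5\Lambda/8}\ge2e^{\Lambda/2}$$
fitting sets with pairwise distances $w(A\triangle A')>\Lambda/4$.

Give each $z\in Z$ the mass $8\varepsilon w(z)/\Lambda$, and add the remaining mass to an arbitrary $z_0\in Z$. At least half of the selected sets agree on $z_0$. Choosing one concept for each of them gives $\mathcal G$. •

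If $\eta$ is bounded away from $1$, then $m_{\rm dep}=O(m_{\rm semi})$. In that range, all three models have the same sample complexity, up to constants, for every class with at least three concepts. As $\eta\to1$, dependent noise can be strictly harder.

**Theorem 3.4** *For every $d\ge3$, there is a class of VC-dimension at most $d$ that requires a sample size of order (3) in the presence of dependent noise, for all $\varepsilon,\delta,\eta$.*

**Proof:** We use finite planes, a known source of hard examples with small VC-dimension (Alon, Haussler, and Welzl 1987). A *line* in $\mathbb F_r^2$ is the graph of an affine function. Take the disjoint union of the planes $\mathbb F_r^2$ for $r=2,4,8,\dots$. The *basic concepts* are $\emptyset$ and the sets $\mathbb F_r^2\setminus L$, where $L$ is a line.

Their VC-dimension is at most $3$. Indeed, four shattered points would lie in one plane, and any three would lie on a line avoiding the fourth. This is impossible because two of these triples share two points.

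Let $t=\lfloor d/3\rfloor$. The domain of our class consists of $t$ disjoint copies of this construction and one extra point, which belongs to no concept. A concept selects one basic concept in each copy. The VC-dimension lies between $t$ and $3t$. Choosing points from $\lfloor1/\varepsilon\rfloor$ different planes in each copy shows that $\Lambda\ge t\ln\lfloor1/\varepsilon\rfloor$.

Theorem 3.3 thus gives all of (3) except for the term $\frac d{\varepsilon\lambda}\ln\frac1{1-\eta}$. If $\lambda>1/64$, that term is dominated by the others. So let $\lambda\le1/64$, and let $r$ be the largest power of two with $r\le\lambda^{-1/3}$. Then $r\ge4$ and
$$\ln r\ge\frac16\ln\frac1\lambda\ge\frac1{12}\ln\frac1{1-\eta} .$$
It suffices to show that no learner succeeds with $m\le\frac{t\ln r}{96\varepsilon\lambda}$ examples.

In each copy, spread the mass $16\varepsilon/t$ uniformly over $\mathbb F_r^2$. Put the rest on the extra point. Let $\mu=\frac{\ln r}{\lambda r^2}$, so that $\mu\ge r\ln r$. Call a copy *light* if none of its points occurs more than $\mu$ times in the sample. The expected multiplicity of such a point is at most $\mu/6$. By Chernoff's bound, a given copy is light with probability at least $1-r^22^{-\mu}\ge1/2$.

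The noise acts only in the light copies in which the target is empty. In each of them, it independently draws a uniformly random line and flips all examples off this line.

We check (5). Consider a nonempty set $I$ of sample indices in one such copy. It involves $s\ge|I|/\mu$ distinct points. Let $Y$ count those on the random line, and put $a=s/r\le r$. Each point lies on the line with probability $1/r$, and two distinct points do so with probability at most $1/r^2$. Hence $\mathbb EY=a$ and $\mathbb EY^2\le a+a^2$. By the Cauchy–Schwarz inequality and the concavity of the logarithm,
$$\Pr[I\subseteq F]=\Pr[Y=0]\le\frac1{1+a}\le e^{-(a/r)\ln r}=e^{-\lambda\mu s}\le\eta^{|I|}.$$
Independence between the copies gives (5) for all $I$.

Finally, draw for every copy $j$ a uniformly random line $L_j$ and a fair coin, all independently. The coin decides whether the target on this copy is $\emptyset$ or $\mathbb F_r^2\setminus L_j$. In the first case, $L_j$ serves as the line drawn by the noise. If the copy is light, both outcomes of its coin produce the same labeled sample.

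The two possible targets on this copy differ on mass $(1-1/r)16\varepsilon/t\ge12\varepsilon/t$. Thus the expected error on the planes is at least $t\cdot\frac12\cdot\frac12\cdot\frac{12\varepsilon}t=3\varepsilon$. For a successful learner it is at most $\varepsilon+16\varepsilon\delta\le2\varepsilon$. •

Since $\Lambda=O(d\ln(1/\varepsilon))$, Theorems 3.1 and 3.4 together establish (3).

## 4 Efficient Optimal Learners for Simple Classes

The algorithms of (Simon 2012) solve the weighted problem: given positive weights on the examples, they find an admissible trace of maximum weight. They need not be canonical, but this is easy to arrange. We count arithmetic operations at unit cost.

**Lemma 4.1** *Suppose that a deterministic algorithm solves the weighted problem, and evaluates its hypothesis on the sample, in time $T(n)$. Then "Noisy Majority" can be carried out in time $O(T(n)+n)$, with an additional failure probability of at most $\delta$.*

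**Proof:** Let $L=\lceil3n/\delta\rceil$, and draw $v_1,\dots,v_n$ independently and uniformly from $[L]$. In each block, give the $i$-th example weight $nL+v_i$. Order the traces by decreasing weight, breaking ties lexicographically. Larger traces then come first. Represent a trace by the output of the algorithm on the instances labeled according to that trace. For every choice of the weights, this defines a canonical implementation.

The isolation lemma (Mulmuley, Vazirani, and Vazirani 1987) says that a fixed nonempty family of subsets of $[n]$ has a unique $v$-heaviest member with probability at least $1-n/L$. Apply it to the largest admissible traces of each block, which do not depend on the weights. With probability at least $1-\delta$, one call per block finds the first admissible trace. A second call finds its representative. •

Let $\mathcal T_{2,k}$ be the class of 2-level decision trees in the plane from (Simon 2012). The root compares the second coordinate with a threshold. Each child tests whether the first coordinate lies in a union of $k$ intervals.

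**Theorem 4.2** *Consider unions of at most $k$ intervals, the class $\mathcal T_{2,k}$, or axis-parallel rectangles in the plane (with $k=1$). In each of the three noise models, the optimal sample size is*
$$\Theta\left(\frac{k+\ln(1/\delta)}{\varepsilon(1-\eta)}+\frac{k\ln(1/\varepsilon)}{\varepsilon\ln(1/\eta)}\right).$$
*It is achieved in time $O(m\log m)$ for the first two classes, and in almost quadratic time for rectangles.*

**Proof:** All three classes have VC-dimension $\Theta(k)$. For $\mathcal T_{2,k}$, the upper bound holds because there are at most $(s+1)(es/(2k))^{4k}$ traces on $s\ge2k$ points. Each class cuts out every $k$-subset of a finite set on a horizontal line. Hence $\Lambda=\Theta(k\ln(1/\varepsilon))$, and Theorem 3.3 gives the lower bound.

For the upper bound, it suffices to verify Claim 1 for dependent noise at the stated sample size. Sort $V_j$ by each coordinate. Cut each sorted list into cells of $\ell=\lceil\kappa/(16k)\rceil$ consecutive indices, the last cell possibly being shorter. There are $O(k/\varepsilon)$ cells.

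Every trace is formed, by a fixed pattern of unions and intersections, from at most $4k$ runs of consecutive indices in these lists. Shrink each run to the union of the cells that it contains. The trace loses at most $8k(\ell-1)\le\kappa/2$ elements.

The shrunken trace is described by at most four unions of at most $k$ runs of cells. Each such union is determined by at most $2k$ cell boundaries. So there are only $e^{O(k\ln(1/\varepsilon))}$ shrunken traces. If Claim 1 fails, then $F\cup N$ contains one with more than $\kappa/2$ elements. By (6), this has probability at most
$$e^{O(k\ln(1/\varepsilon))-\lambda\kappa/4}\le\delta/6 .$$

The rest of the proof of Theorem 3.1 is unchanged. Theorems 4.1, 4.5 and 4.2 of (Simon 2012) solve the weighted problem for the three classes within the stated time bounds. Their hypotheses can be evaluated on the sample in time $O(m\log m)$. Lemma 4.1, with $\delta$ halved throughout, completes the proof. •

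## 5 Closing Remarks

**The added noise is needed:** Without Step 1, the vote is suboptimal in the semi-random model, however ties are broken. The following example borrows the idea of correlating the voters from (Larsen, Pabbaraju, and Shetty 2026).

On $[J]\cup([J]\times[0,1])$, take the concepts $\emptyset$ and $\{j,(j,y)\}$. This class has VC-dimension $1$. Let the target be $\emptyset$. Put mass $1/(2J)$ on each point $j$, and spread mass $1/(2J)$ uniformly over each segment $\{j\}\times[0,1]$. Let $\varepsilon=1/(4J)$ and $\eta=J^{-1/8}$. For fixed $\delta$, Theorem 3.1 needs only $O(J)$ examples.

Now omit Step 1 and use blocks of size $n=\lfloor J\ln J/12\rfloor$. Let $\mathcal E_j$ be the event that the point $j$ is not sampled and that each block has exactly one marked instance on segment $j$. With $a=\eta/(2J)$ and $b=a+1/(2J)$, we have, for large $J$ and $j\neq l$,
$$\Pr[\mathcal E_j]=\big(na(1-b)^{n-1}\big)^3\ge\tfrac18J^{-7/8},$$
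$$\Pr[\mathcal E_j\cap\mathcal E_l]=\big(n(n-1)a^2(1-2b)^{n-2}\big)^3\le(1-b)^{-6}\Pr[\mathcal E_j]^2 .$$
By Chebyshev's inequality, some $\mathcal E_j$ occurs with probability $1-o(1)$. The adversary flips just the three corresponding labels. All three hypotheses must then contain $j$, and the vote has error $2\varepsilon$ despite $\Theta(J\ln J)$ examples.

**Properness and the noise rate:** "Noisy Majority" is improper, and it uses $\eta$. Any upper bound on the noise rate may serve as $\eta$, because the semi-random and the dependent model grow with $\eta$. The learner in Corollary 3.2 is proper and does not use $\eta$. By Theorems 3.3 and 3.4, it is worst-case optimal in both models when $\eta\ge1/2$ and $d\ge3$.

**An open case:** For dependent noise with $\eta\to1$, the sample complexity of a class with at least three concepts lies between the orders $m_{\rm semi}$ and $m_{\rm dep}$. Theorems 4.2 and 3.4 show that both ends occur. We have not determined its order for every individual class.
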